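# Optimal Attention and Learning with Many Weak Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a person learn what deserves his attention, if he must attend in order to learn? I study a correctly specified Bayesian who forecasts a binary outcome from $n\ge2$ Gaussian predictors, has a Gaussian prior over their weights, and pays for each linear index of the predictors that he encodes. He attends optimally, counting the value of what he will learn. For every positive cost and every discount factor $\delta<1$, he almost surely never learns the weights. The main result is that the failure is nearly total when a bounded amount of prior uncertainty is spread thinly over many predictors. Suppose his initial index is worth its cost and the largest prior variance is small relative to $(1-\delta)^3$. Then the expected uncertainty he resolves over an infinite lifetime is at most an absolute constant times that one variance, whatever the number of predictors. If the prior variances are also comparable, then to first order he learns a single number: how well his initial index works. (JEL: C11, D83, D84)

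## 1. Introduction

A loan officer can see hundreds of facts about an applicant. He condenses them into an impression, makes a forecast, and later finds out whether the loan was repaid. If he knew how to weight the facts, the impression would lose nothing. But he has to learn the weights, and he can learn only from the impressions he formed. How far will a lifetime of experience take him?

Models of rational inattention typically endow the agent with knowledge of what is worth attending to (Sims 2003; Gabaix 2014). Schwartzstein (2014) argued that this knowledge must be acquired, and that inattention can prevent its acquisition. His agent follows a postulated rule for attending to one variable, and the probability of failure vanishes with the cost of attention. This leaves room for a natural defense of rational expectations. An optimizing agent experiments. If his attention is flexible, it also moves whenever his beliefs do, and this movement generates information for free. Perhaps he eventually finds most of what matters.

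I show that, in a standard Gaussian forecasting problem with many weak predictors, he finds almost none of it.

Section 2 presents the model. Each period the agent encodes any number of linear indices of $n$ predictors, at a cost $b>0$ per index. He remembers everything he encodes, updates correctly, and maximizes discounted payoffs. An informed agent would need just one index, and one index per period is also enough to learn everything.

Section 3 describes optimal attention and shows that learning is almost surely incomplete. This holds for every $n\ge2$, every nondegenerate Gaussian prior, every $b>0$ and every $\delta<1$. The agent's attention stays bounded away from the index an informed agent would use.

Section 4 contains the main result, which concerns how much he learns. Let $\lambda$ be the largest eigenvalue of the prior covariance matrix. This is the most uncertainty that can be resolved by revealing one linear combination of the weights. A fully attentive agent resolves up to $n\lambda$. Suppose total prior uncertainty is bounded, the initial index is worth its cost, and $\lambda\le c(1-\delta)^3$ for a constant $c$ that does not depend on $n$ or $\delta$. Then the optimally attentive agent resolves at most $C\lambda$ in expectation, where $C$ is an absolute constant. When the prior eigenvalues are within a fixed factor of each other, $C$ can be taken arbitrarily close to one by reducing $c$. His limiting estimate is then, to first order, that of someone who was told only how predictive the initial index is.

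The difficulty is that these are statements about an infinite lifetime. Policies arbitrarily close to optimal learn everything, so it is not enough to show that the incentive to experiment is small. The proof shows that optimal experimentation in each principal direction of uncertainty is at most proportional to the weight the agent already puts on that direction, apart from a negligible remainder. It then constructs a potential function, with no dependence on dimension, under which such attention extinguishes itself.

Section 5 gives applications, Section 6 discusses related work, and Section 7 concludes. The appendices contain all proofs.

## 2. Model

### 2.1. Setup

In each period $t=0,1,\ldots$, an outcome $y_t\in\{-1,1\}$ is drawn with equal probabilities. The predictors are
$$z_t=y_t\theta+\varepsilon_t\in\mathbb R^n,\qquad \varepsilon_t\sim N(0,I),\qquad n\ge2.$$
The vector $\theta$ is drawn once from the agent's prior $N(m_0,\Sigma_0)$, where $\Sigma_0$ is positive definite. All these draws are independent. Given $\theta$, the log odds of $y_t=1$ are $2\theta'z_t$, so $\theta$ gives the correct weights on the predictors. I write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

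Each period the agent chooses a subspace $A_t\subseteq\mathbb R^n$, pays $b\dim A_t$ with $b>0$, and encodes $P_tz_t$, where $P_t$ is the orthogonal projection onto $A_t$. Choosing a line means attending to one index, and choosing $\mathbb R^n$ means attending to everything. He then forecasts $\hat y_t$, observes $y_t$, and earns the *accuracy* $1-(\hat y_t-y_t)^2$. He recalls his choices, the encoded information and the outcomes.

His belief at the start of period $t$ is $N(m_t,\Sigma_t)$, where
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+P_t,\qquad m_{t+1}\sim N(m_t,\Sigma_t-\Sigma_{t+1}).\tag{1}$$
The second statement is conditional on the recalled history and $A_t$. I write $E_t$ for expectations with this conditioning. Under any policy, $(m_t,\Sigma_t)$ converges almost surely to some $(m_\infty,\Sigma_\infty)$. Given the entire recalled history, $\theta\sim N(m_\infty,\Sigma_\infty)$.

At belief $(m,\Sigma)$, the agent regards $z$ given $y$ as $N(ym,I+\Sigma)$. His expected accuracy from $A$ is therefore $\phi(\rho(A))$, where
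$$\rho(A)=\max_{0\ne w\in A}\frac{w'm}{\sqrt{w'(I+\Sigma)w}}\le|m|,\qquad \phi(\rho)=E\tanh(\rho^2+\rho\xi).$$
Here $\rho(\{0\})=0$, and $\xi$ always denotes a standard normal variable. The function $\phi$ is smooth and even, with $\phi(0)=0$ and $\phi<1$. Gaussian integration by parts gives, for $\rho>0$,
$$\phi'(\rho)=2\rho\,E\big[(\operatorname{sech}^2\cdot(1-\tanh))(\rho^2+\rho\xi)\big]>0.$$

**Definition 1.** The agent *learns the true model* if $\Sigma_\infty=0$. His *lifetime learning* is
$$\mathcal L=E\operatorname{tr}(\Sigma_0-\Sigma_\infty)=E|m_\infty-m_0|^2.$$

### 2.2. Benchmarks

An agent who knows $\theta$ attains the full-information accuracy $\phi(|\theta|)$ by encoding the single index $\theta'z$. He does so when $\phi(|\theta|)>b$.

**Observation 1.** *An agent who attends to everything learns the true model, so $\mathcal L=\operatorname{tr}\Sigma_0$. So does an agent who encodes one index per period and uses each coordinate axis infinitely often, however rarely.*

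Both claims follow from (1). Neither the data nor the ability to encode them prevents learning.

### 2.3. Optimal Attention

The agent maximizes expected accuracy net of attention costs, discounted by $\delta\in[0,1)$. His value satisfies
$$V(m,\Sigma)=\max_A\big\{\phi(\rho(A))-b\dim A+\delta\,EV(m^+,\Sigma^+)\big\},\tag{2}$$
where $(m^+,\Sigma^+)$ is the updated belief. The choice set is compact, payoffs are bounded and continuous, and transitions are weakly continuous. Hence $V$ is continuous, the maximum is attained, and $0\le V\le1/(1-\delta)$.

A policy is *optimal* if it selects a maximizer in (2) at every date. Ties may be broken in any way. For $\delta>0$ this is the usual notion, up to null events. For $\delta=0$ it describes a myopic agent.

### 2.4. Discussion of Assumptions

The agent is sophisticated, his prior is correct, and he always has the option of looking at everything. Some restriction such as linearity is needed for a cost per index to have meaning, since an unrestricted real-valued code could store all of $z$.

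The proofs use the Gaussian prior, the known noise distribution and the presence of a single outcome. They also use exact optimality. An agent who behaves optimally until a distant date and then attends to everything loses arbitrarily little and learns the true model.

## 3. Long-Run Attention

### 3.1. The Form of Optimal Attention

A myopic agent who attends uses the index $(I+\Sigma)^{-1}m$. The first result limits how a forward-looking agent departs from this.

**Proposition 1.** *Fix $b>0$, a compact interval $J\subset(0,\infty)$ on which $\phi>b$, and numbers $\eta\in(0,1)$ and $R\ge1$. There is $c>0$, depending only on these, with the following property. If $|m|\in J$ and $\|\Sigma\|\le c(1-\delta)^3$, then every maximizer in (2) is a line spanned by a vector $w=m+g+r$, where*

1. *$|u'g|\le\eta|u'm|$ for every eigenvector $u$ of $\Sigma$;*
2. *$|r|\le|\Sigma m|^R$.*

Consider a principal direction $u$ in which the agent currently expects no predictive power, so that $u'm=0$. Tilting his index toward $u$ and tilting it toward $-u$ are equally valuable. If his objective is strictly concave, he does neither. Part 1 is the quantitative form of this symmetry.

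The value function need not be smooth, because the agent anticipates beliefs at which he would stop attending or change course. Part 2 bounds the effect of these distant contingencies.

### 3.2. Long-Run Beliefs and Forecasts

**Proposition 2.** *For every $n\ge2$, $b>0$, $\delta\in[0,1)$, prior $N(m_0,\Sigma_0)$ and optimal policy, almost surely*

1. *the agent does not learn the true model;*
2. *$\limsup_t|P_t\theta|<|\theta|$.*

Given $\theta$ and his history, the agent's expected accuracy in period $t$ is at most $\phi(|P_t\theta|)$. So in the long run it stays bounded below the full-information level. Since the prior has a positive density, the conclusion also holds conditional on Lebesgue-almost every $\theta$.

To see the idea, take the direction about which the agent is most uncertain, and consider his estimated weight on it. Noise moves this weight in proportion to its size. Meanwhile, information accumulates along the index he uses, which turns the direction of greatest uncertainty away from that index. The weight falls fast enough that he gathers only finitely much information about this direction.

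Proposition 2 does not say that the remaining error is large. That is the subject of the next section.

## 4. Many Weak Predictors

Write $\lambda=\|\Sigma_0\|$. The leading case has $\lambda$ of order $1/n$: each predictor is likely to matter little, but together they matter a great deal.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Fix $b>0$, $M<\infty$ and $\rho_0>0$ with $\phi(\rho_0)>b$. There is $c=c(b,M,\rho_0)>0$ such that, for every $n$, $\delta$ and prior satisfying*
$$|m_0|=\rho_0,\qquad \operatorname{tr}\Sigma_0\le M,\qquad \lambda\le c(1-\delta)^3,\tag{3}$$
*every optimal policy has $\mathcal L\le C\lambda$.*

No other restriction is placed on the prior covariances. When $\lambda$ is of order $1/n$ and $\operatorname{tr}\Sigma_0$ is of order one, the agent resolves a fraction $O(1/n)$ of his uncertainty. This remains true if his horizon $1/(1-\delta)$ grows with $n$, provided it is $o(n^{1/3})$.

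The argument follows the vector $\Sigma_tm_t$, whose length governs the current rate of learning. Each observation shrinks this vector and shifts it toward directions the agent already knows well. Revisions of $m_t$ can lengthen it again, but a suitable concave measure of its size falls in expectation. The measure is indexed by levels of posterior variance rather than by predictors, which is why $n$ does not enter.

The next result identifies what is learned.

**Proposition 4.** *In the setting of Proposition 3, also fix $\kappa\ge1$ and $\epsilon>0$. There is $c=c(b,M,\rho_0,\kappa,\epsilon)>0$ such that, if (3) holds and every eigenvalue of $\Sigma_0$ is at least $\lambda/\kappa$, every optimal policy satisfies*
$$\mathcal L\le(1+\epsilon)\lambda,\qquad E\big|m_\infty-E[\theta\mid m_0'\theta]\big|^2\le\epsilon\lambda.$$

Revealing $m_0'\theta$ resolves between $\lambda/\kappa$ and $\lambda$ units of variance. The approximation error is thus small even relative to the little that is learned, and the order of the bound in Proposition 3 is exact.

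## 5. Applications

*Experience without improvement.* Let $|m_0|=1/2$, $\operatorname{tr}\Sigma_0=15/4$ and $\lambda\le10/n$. Fix any $b\in(0,\phi(1/2))$ and any $\delta<1$. As $n\to\infty$, $|\theta|\to2$ in probability, so an informed agent predicts the outcome correctly about 98% of the time. He needs only one index to do so. By Proposition 3, $\sup_tE|m_t-m_0|^2\to0$. For large $n$, the optimizing learner's success rate is therefore at most about 69% at every date. This offers an account of persistent learning failures among experienced people, such as those documented by Hanna, Mullainathan and Schwartzstein (2014), that requires no mistake in the prior or in updating.

*Measuring the cost of inattention.* In the same example, Proposition 1 implies that the agent would gain almost no current accuracy from seeing all of $z_t$, since he would not know what to do with it. A one-time experiment that supplied the missing information would find inattention nearly harmless. Yet an analyst who retained the raw data from the same cases would eventually reach the informed success rate. Almost all of the loss comes from what inattention has kept the agent from learning.

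## 6. Relationship to Existing Literature

The question, and the assumption that unencoded information is lost, come from Schwartzstein (2014). Gagnon-Bartsch, Rabin and Schwartzstein (working paper) study misspecified theories that survive because they direct attention away from contrary evidence. Liang and Mu (2020) find learning traps when short-lived agents choose among finitely many Gaussian sources. Here the model is correct, the agent is forward-looking, and attention varies continuously with the data.

Once reduced to beliefs, the problem is a relative of the linear bandit on the sphere (Rusmevichientong and Tsitsiklis 2010). That optimal discounted experimentation can leave learning incomplete is classical (Rothschild 1974; McLennan 1984; Easley and Kiefer 1988; Kiefer and Nyarko 1989). Lai and Robbins (1982), Keskin and Zeevi (2018), and Slivkins, Xu and Zuo (2025) establish failures of myopic rules. The idea that multiplicative noise draws beliefs toward an uninformative point appears in Smith and Sørensen (2000) and Loertscher and McLennan (2012), and I use it too.

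The closest recent work is by Kaji, Kandori and Yamamoto (2026a, b). They study the failure of complete learning in a correctly specified regression with a scalar action and an unknown intercept and slope, under smooth policies and under optimal discounted policies. Proposition 2 is a counterpart with arbitrarily many parameters, and I claim no priority for the two-parameter phenomenon. With many parameters, learning in one direction can revive learning in others, and one can ask how much of the truth is eventually found. I know of no earlier dimension-free answer like Propositions 3 and 4, for either myopic or optimal policies.

## 7. Conclusion

In this Gaussian model, optimal attention almost surely fails to deliver the knowledge that models of rational inattention presuppose. With many sufficiently weak predictors, it delivers a vanishing fraction of that knowledge. I do not claim that the exponent in $(1-\delta)^3$ is sharp. How patient an agent must be to learn a fixed fraction of the truth remains open.

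## Appendix A. Proof of Proposition 1

Put $H=1/(1-\delta)$. In this appendix let $\lambda=\zeta/H^3$ for a small $\zeta\in(0,1)$, and consider beliefs with $\|\Sigma\|<\lambda$. The proposition will follow with $c=\zeta/2$. Constants may depend on $b,J,\eta,R$, but never on $n$, $\delta$ or $\zeta$.

Choose compact intervals $J'$ and $J''$ in $(0,\infty)$ with $J\subset\operatorname{int}J'$, $J'\subset\operatorname{int}J''$ and $\phi>b$ on $J''$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $J'$ and supported in $\operatorname{int}J''$.

**Step 1: A smooth auxiliary problem.** Write $s=(m,S)$ with $S=\Sigma/\lambda$. The state space $\mathbb R^n\times\{0\prec S\prec I\}$ is open and convex. Give it the norm $|m|+\|S\|$, and measure derivatives by the induced operator norms.

Attending to the line through a unit vector $w$ moves the state to $s+\Gamma$, where
$$\Gamma=(\xi\nu,\,-\nu\nu'/\lambda),\qquad \nu=\frac{\lambda Sw}{\sqrt{1+\lambda w'Sw}}.$$
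The map $\Gamma$ and its first two derivatives in $(w,s)$ are $O(\lambda)(1+|\xi|)$. Define
$$F_W(w,s)=\phi\Big(\frac{w'm}{\sqrt{1+\lambda w'Sw}}\Big)-b+\delta\,EW(s+\Gamma),\qquad TW(s)=\chi(|m|)\max_{|w|=1}F_W(w,s).$$
Let $\mathcal W$ consist of the $C^2$ functions that are invariant under $(m,S)\mapsto(Qm,QSQ')$ for orthogonal $Q$ and satisfy
$$|W|\le H,\qquad\|DW\|\le K_1H^2,\qquad\|D^2W\|\le K_2H^3.$$

I claim that $K_1,K_2$ can be chosen so that, for small $\zeta$, $T$ maps $\mathcal W$ into itself. Moreover, for $W\in\mathcal W$ and $|m|\in\operatorname{int}J''$, there is a unit vector $w^*$ such that, for a constant $c_1>0$,
$$F_W(w^*,s)-F_W(w,s)\ge c_1\min_\pm|w\pm w^*|^2\quad\text{for all unit }w,\tag{A1}$$
$$\big|u'(|m|w^*-m)\big|\le\eta|u'm|\quad\text{for all eigenvectors }u\text{ of }\Sigma.\tag{A2}$$

By the chain rule, $EW(s+\Gamma)=W(s)+O(\zeta)$, and each of its first and second derivatives involving $w$ is $O(\zeta)$. Its first and second derivatives in $s$ have norms at most $K_1H^2+O(\zeta)$ and $K_2H^3+O(\zeta)$. These error terms may depend on $K_1,K_2$, which are chosen before $\zeta$. The first term of $F_W$ differs from $\phi(w'm)$ by $O(\zeta)$, along with its first two derivatives.

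Let $\hat m=m/|m|$. The function $F_W$ is even in $w$. When $w'm\ge0$, the difference $\phi(|m|)-\phi(w'm)$ is at least a positive constant times $|w-\hat m|^2$. So, up to sign, all maximizers lie within $O(\sqrt\zeta)$ of $\hat m$.

Holding $\hat m$ fixed, use the chart $w=(\hat m+x)/\sqrt{1+|x|^2}$ with $x\perp\hat m$. At $x=0$, the function $\phi(w'm)$ has Hessian $-\phi'(|m|)|m|I$ in $x$ and cross derivative $\phi'(|m|)(I-\hat m\hat m')$ in $(x,m)$. Its third derivatives are bounded. Thus $F_W$ is uniformly strongly concave in $x$ on a ball of fixed radius, and has a unique maximizer $w^*$ near $\hat m$. Inequality (A1) follows from concavity inside the ball and from the preceding paragraph outside it.

By the implicit function theorem, $w^*$ is $C^1$ in $s$, with
$$D_mw^*=(I-\hat m\hat m')/|m|+O(\sqrt\zeta)=D_m\hat m+O(\sqrt\zeta).\tag{A3}$$
The maximum $\bar F$ is $C^2$, with $D\bar F=F_s$ and $D^2\bar F=F_{ss}-F_{sx}F_{xx}^{-1}F_{xs}$. Therefore
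$$|\bar F|\le H,\qquad\|D\bar F\|\le C_0+\delta K_1H^2,\qquad\|D^2\bar F\|\le C_0+\delta K_2H^3,$$
where $C_0$ does not depend on $K_1,K_2$ once $\zeta$ is small. Enlarge $C_0$ to bound the first two derivatives of $\chi(|m|)$. Since $1-\delta=1/H$, the product rule gives the required bounds on $TW$ with $K_1=2C_0$ and $K_2=2C_0(1+K_1)$. Invariance is clearly preserved.

For (A2), take a unit eigenvector $u$ and the reflection $Q=I-2uu'$, which fixes $S$. Put $\pi(m)=w^*(m,S)-\hat m$. Uniqueness gives $\pi(Qm)=Q\pi(m)$. Join $m$ to $Qm$ by a shortest arc on the sphere of radius $|m|$ and apply (A3):
$$2|u'\pi(m)|=|\pi(m)-\pi(Qm)|\le O(\sqrt\zeta)\,|m-Qm|=O(\sqrt\zeta)\,|u'm|.$$
This proves the claim.

The map $T$ is a contraction in the supremum norm, so $T^k0$ converges uniformly to a fixed point. From now on $W$ denotes this fixed point. It is bounded by $H$ and has Lipschitz constant at most $K_1H^2$. Any limit point $w^*$ of the successive maximizers inherits (A1) and (A2). By (A1), its line is the unique maximizer.

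**Step 2: Deviations are costly.** For $|m|\in J'$ and any subspace $A$, define
$$G(A,s)=W(s)-\big[\phi(\rho(A))-b\dim A+\delta\,EW(s^+)\big].$$
Put $e=\min_\pm|w\pm w^*|$ if $A$ is the line through a unit vector $w$, and $e=1$ otherwise. Then, for a constant $c_2>0$,
$$G(A,s)\ge c_2e^2,\tag{A4}$$
and $G=0$ for the line through $w^*$.

For lines this is (A1). For other subspaces, note that $(1-\delta)W(s)=\phi(|m|)-b+O(\zeta)$. If $\dim A=k$, then $\Sigma-\Sigma^+$ has norm at most $\lambda^2$ and trace at most $k\lambda^2$. Hence $|EW(s^+)-W(s)|=O(\sqrt k\,\zeta)$. It follows that $G=\phi(|m|)-b+O(\zeta)$ for $k=0$, and $G\ge b(k-1)-O(\sqrt k\,\zeta)$ for $k\ge2$. This proves (A4).

**Step 3: Leaving $J'$ takes a long time.** Start with $|m_0|\in J$, and let $\tau$ be the first date with $|m_t|\notin J'$. Set $\delta^\infty=0$. Consider any policy with $\dim A_t\le H/b$. Optimal policies satisfy this bound, because a larger dimension gives negative value.

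Put $a_t=|\Sigma_tm_t|$, $h_t=|m_{t+1}-m_t|$ and $p=6R+7$. For a process $X$, define
$$\|X\|_*=\Big(E\sum_{t<\tau}\delta^t|X_t|^p\Big)^{1/p},\qquad\text{and let}\quad \mathcal E=E\sum_{t<\tau}\delta^te_t^2.$$

For a line, (A2) gives $(E_th_t^2)^{1/2}\le|\Sigma_tw|\le Ca_t+\lambda e_t$. For any other choice, $(E_th_t^2)^{1/2}\le\lambda\sqrt{H/b}$. The $L^p$ norm of a centered Gaussian vector is at most a constant, depending only on $p$, times its $L^2$ norm. So
$$\|h\|_*\le C\big(\|a\|_*+\lambda\sqrt H\,\|e\|_*\big).$$
Also $\Sigma_{t+1}=(I+\Sigma_tP_t)^{-1}\Sigma_t$, so $a_{t+1}\le a_t/(1-\lambda)+\lambda h_t$. By Minkowski's inequality,
$$\|a\|_*\le a_0+\delta^{1/p}\Big(\frac{\|a\|_*}{1-\lambda}+\lambda\|h\|_*\Big).$$
These norms are finite, $1-\delta^{1/p}\ge1/(pH)$, and $\lambda H\le\zeta$. For small $\zeta$, the two inequalities give $\|h\|_*\le CH(a_0+\lambda\|e\|_*)$.

On $\{\tau<\infty\}$, the sum $\sum_{t<\tau}h_t$ is at least the distance from $J$ to the complement of $J'$. Hence
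$$\delta^{\tau/p}\le C\sum_{t<\tau}\delta^{(\tau-t)/p}\,\delta^{t/p}h_t\le CH\Big(\sum_{t<\tau}\delta^th_t^p\Big)^{1/p}.$$
Since $e_t\le\sqrt2$, we obtain
$$E\delta^\tau\le CH^{2p}\big(a_0^p+\lambda^p\mathcal E\big).\tag{A5}$$

**Step 4: Comparison.** Take any maximizer in (2) at the initial belief, and continue optimally. Telescoping (2) and the definition of $G$ gives
$$(V-W)(s_0)=-E\sum_{t<\tau}\delta^tG(A_t,s_t)+E\big[\delta^\tau(V-W)(s_\tau)\big].$$
Let $E^*$ refer to the policy that follows $w^*$ until $\tau$. That policy has $G=0$ and $e=0$, so
$$(V-W)(s_0)\ge E^*\big[\delta^\tau(V-W)(s_\tau)\big].$$
Now use $|V-W|\le2H$, (A4), and (A5) for both policies. Under the optimal policy,
$$\mathcal E\le CH^{2p+1}\big(a_0^p+\lambda^p\mathcal E\big).$$
Because $H^{2p+1}\lambda^p\le\zeta^p$, the last term can be moved to the left. Also $a_0\le C\lambda$, so $H^3\le1/\lambda\le C/a_0$. Therefore
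$$e_0^2\le\mathcal E\le Ca_0^{(p-1)/3}=Ca_0^{2R+2}.$$
For small $\zeta$ this gives $e_0<1$, so the choice is a line. It also gives $|m_0|e_0\le a_0^R$. Take $g=|m_0|w^*-m_0$, and scale the chosen unit vector, with the appropriate sign, by $|m_0|$. ∎

## Appendix B. Technical Results

Fix $J$ as in Proposition 1, let $R=912$, and let $\eta$ be at most a sufficiently small absolute constant. Let $\lambda\le c(1-\delta)^3$, with $c$ from Proposition 1 reduced so that
$$\lambda\le\eta,\qquad\lambda\le\eta\min J,\qquad2\lambda\max J\le1.$$
Call a belief *regular* if $|m|\in J$ and $\|\Sigma\|\le\lambda$. Starting from a regular belief, let $\tau$ be the first date with $|m_t|\notin J$. In this appendix, all constants, including those in $O(\cdot)$, are absolute.

At a regular belief, let $w=m+g+r$ span an optimal choice, and put
$$v=\Sigma m,\qquad x=\Sigma w,\qquad\beta=\frac1{w'(I+\Sigma)w},\qquad q=\beta w'\Sigma w,\qquad d=\beta|x|^2.$$
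Then
$$\Sigma^+=\Sigma-\beta xx',\qquad m^+=m+\sqrt\beta\,\xi x,\qquad\Sigma^+w=(1-q)x,\qquad\det\Sigma^+=(1-q)\det\Sigma.$$
Thus $d=\operatorname{tr}(\Sigma-\Sigma^+)$ is the amount learned in the period. We have $|v|\le1$, $q\le\eta$, $\beta=(1+O(\eta))/|m|^2$ and $\sqrt\beta\,\lambda=O(\eta)$. Split the update of $v$ into a covariance step and a noise step:
$$\hat v=\Sigma^+m=v-\beta(x'm)x,\qquad v^+=\hat v+\sqrt\beta\,\xi\,\Sigma^+x.$$

### B.1. The Covariance Step

Let $\mathcal F$ be the set of positive $C^1$ functions on $(0,\infty)$ with $0\le\gamma f'(\gamma)\le302f(\gamma)$. Write
$$|a|_f^2=a'f(\Sigma)a,\qquad|a|_{f+}^2=a'f(\Sigma^+)a,\qquad[a]^2=a'\Sigma^{-1}a.$$

**Lemma 1.** *At a regular belief, for every $f\in\mathcal F$,*
$$|v|_f^2\ge\tfrac34f(\lambda)|v|^{304},\tag{B1}$$
$$|x-v|_f=O(\eta)|v|_f,\qquad[x-v]=O(\eta)[v],\tag{B2}$$
$$|\hat v|_f^2=\big(1-2q+O(\eta q)\big)|v|_f^2,\tag{B3}$$
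$$|\hat v|_{f+}^2\le(1-q)^{3/2}|v|_f^2,\qquad|x-\hat v|_{f+}=O(\eta)|\hat v|_{f+}.\tag{B4}$$

*Proof.* Put $\gamma^*=|v|/(2|m|)$, so that $|v|\le\gamma^*/\lambda\le1$. The part of $v=\Sigma m$ in eigenspaces with eigenvalue below $\gamma^*$ has length at most $|v|/2$. Also $f(\gamma^*)\ge f(\lambda)(\gamma^*/\lambda)^{302}$. This gives (B1).

Next, $x-v=\Sigma g+\Sigma r$. In an eigenbasis of $\Sigma$, each coordinate of $\Sigma g$ is at most $\eta$ times that of $v$ in absolute value. Moreover,
$$|\Sigma r|_f^2\le f(\lambda)\lambda^2|v|^{2R}\le\tfrac43\lambda^2|v|_f^2,\qquad[\Sigma r]^2\le\lambda|v|^2\le\lambda^2[v]^2.$$
This gives (B2). Since $\beta[x]^2=q$, it follows that $\beta x'm=\beta x'\Sigma^{-1}v=q(1+O(\eta))$. Expanding $|\hat v|_f^2$ gives (B3).

For $s\in[0,1]$, let $\Sigma(s)=\Sigma-s\beta xx'$ and $|a|_s^2=a'f(\Sigma(s))a$. Note that $\Sigma(s)\succeq(1-q)\Sigma$. Take coordinates in an eigenbasis of $\Sigma(s)$, with eigenvalues $\sigma_i$. The Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3) gives, for fixed vectors $a$ and $h$,
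$$B_s(a,h):=\frac{d}{ds}\,a'f(\Sigma(s))h=-\beta\sum_{i,k}\frac{f(\sigma_i)-f(\sigma_k)}{\sigma_i-\sigma_k}\,a_ix_i\,h_kx_k,$$
where the quotient is $f'(\sigma_i)$ when $\sigma_i=\sigma_k$. The quotient is nonnegative, so $B_s(x,x)\le0$.

For $\sigma_i\ge\sigma_k$, the bound $f(\sigma_k)\ge f(\sigma_i)(\sigma_k/\sigma_i)^{302}$ shows that the quotient is at most $302f(\sigma_i)/\sigma_i$. So it is always at most $302\big(f(\sigma_i)/\sigma_k+f(\sigma_k)/\sigma_i\big)$. By Cauchy–Schwarz,
$$|B_s(a,h)|\le C\beta\,[x]\,|x|_s\big(|a|_s[h]+|h|_s[a]\big).\tag{B5}$$
Taking $a=h=x$ shows that $|x|_s=(1+O(q))|x|_f$.

Now put $h=\hat v-x$. By (B2), $|h|_f=O(\eta)|x|_f$ and $[h]=O(\eta)[x]$. By (B5), $|B_s(h,h)|\le C\eta q|x|_f|h|_s$. Integrating gives $\sup_s|h|_s=O(\eta)|x|_f$, which proves the second part of (B4).

Applying (B5) again, both $B_s(x,h)$ and $B_s(h,h)$ are $O(\eta q)|x|_f^2$. Since $B_s(x,x)\le0$, we get $B_s(\hat v,\hat v)\le C\eta q|v|_f^2$. Integrate, use (B3), and note that $1-2q+C\eta q\le1-\tfrac32q\le(1-q)^{3/2}$. ∎

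### B.2. A Dimension-Free Potential

For $j\ge0$, put
$$\gamma_j=(4/5)^j\lambda,\qquad f_j(\gamma)=\frac{\gamma^{300}}{\gamma^{300}+\gamma_j^{300}},\qquad N_j=|v|_{f_j}^2,\qquad\hat N_j=|\hat v|_{f_j+}^2.$$
Both $f_j$ and $\gamma^2f_j$ belong to $\mathcal F$. Define
$$U=\sum_{j\ge0}100^{-j}N_j^{1/4}\le2|v|^{1/2}.$$

I use the following inequality, valid in any inner product space for $|a|=1$ and all $h$:
$$|a+h|^{1/2}\le1+\tfrac12\langle a,h\rangle+\tfrac14|h|^2-\tfrac38\langle a,h\rangle^2+C|h|^3.\tag{B6}$$
For $|h|\le1/4$ it is the Taylor expansion of $(1+2\langle a,h\rangle+|h|^2)^{1/4}$. For larger $h$ the cubic term dominates.

**Lemma 2.** *At a regular belief,*
$$E\,U^+\le\sum_j100^{-j}\Big(1-\frac{\beta\gamma_j^2}{144}\Big)\hat N_j^{1/4}.$$

*Proof.* Let $\nu$ be the measure that assigns to each eigenvalue of $\Sigma^+$ the squared length of the component of $\hat v$ in its eigenspace. Let $\langle\cdot\rangle_j$ denote averages under the probability measure $f_j\,d\nu/\hat N_j$. Put
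$$\omega_j=100^{-j}\hat N_j^{1/4},\qquad X=\sum_j\omega_j\langle\gamma^2\rangle_j,\qquad Y=\sum_j\omega_j\gamma_j^2.$$
By (B4) with $f=\gamma^2f_j$, we have $|\Sigma^+x-\Sigma^+\hat v|_{f_j+}=O(\eta)|\Sigma^+\hat v|_{f_j+}$. Apply (B6) in the norm $|\cdot|_{f_j+}$, take expectations, and sum over $j$. Since $\sqrt\beta\,\lambda=O(\eta)$, this gives
$$E\,U^+\le\sum_j\omega_j+\beta\Big(-\tfrac18X+\tfrac38\sum_j\omega_j\operatorname{Var}_j(\gamma)+O(\eta)X\Big).\tag{B7}$$

I claim that
$$\sum_j\omega_j\big\langle(\gamma-\gamma_j)^2\big\rangle_j\le Y/9.\tag{B8}$$
Let $I_i=(\gamma_{i+1},\gamma_i]$ for $i\ge0$, and let $\pi_{ji}$ be the probability of $I_i$ under the $j$th measure. Since $\pi_{ji}\le1$ and $f_{i+1}\ge1/2$ on $I_i$,
$$\hat N_j^{1/4}\pi_{ji}\le(\hat N_j\pi_{ji})^{1/4}\le\big(2\hat N_{i+1}\sup\nolimits_{I_i}f_j\big)^{1/4}.$$
Split the left side of (B8) into three parts.

- If $i\in\{j-1,j\}$, then $|\gamma-\gamma_j|\le\gamma_j/4$ on $I_i$. These terms total at most $Y/16$.
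- If $i\le j-2$, then $|\gamma-\gamma_j|\le\frac54\gamma_{i+1}$ and $f_j\le1$. Summing over $j$ first, these terms total at most $2^{1/4}(5/4)^2Y/99<0.02Y$.
- If $l=i-j\ge1$, then $|\gamma-\gamma_j|\le\gamma_j$ and $f_j\le(4/5)^{300l}$ on $I_i$. These terms total at most $2^{1/4}\sum_{l\ge1}(625/4)^{l+1}(4/5)^{75l}\,Y<0.01Y$.

This proves (B8). The triangle inequality in $L^2$ now gives $X\ge4Y/9$. Hence $\sum_j\omega_j\operatorname{Var}_j(\gamma)\le Y/9\le X/4$. The bracket in (B7) is therefore at most $-X/32+O(\eta)X\le-X/64\le-Y/144$. ∎

Write $\Delta_t=\det\Sigma_0/\det\Sigma_t$. For $t<\tau$ we have $\Delta_{t+1}=\Delta_t/(1-q_t)$. For $t\le\tau$, (1) gives
$$\Delta_t\ge1+\sum_{s<t}\operatorname{tr}(\Sigma_0P_s)\ge1+t\,\lambda_{\min}(\Sigma_0).\tag{B9}$$

**Lemma 3.** *There are absolute constants $C$ and $\alpha\in(0,1)$ such that, from any regular initial belief,*
$$E\sum_{t<\tau}d_t\le C\lambda\big(|v_0|^2/\lambda^3\big)^\alpha.$$
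*Moreover, $\sup_tt^3|r_t|<\infty$ almost surely on $\{\tau=\infty\}$.*

*Proof.* Put $Z_{jt}=\Delta_{t+1}\hat N_{jt}$. By (B4), $Z_{jt}\le\Delta_tN_{jt}$. By Lemma 2, the process
$$\Delta_t^{1/4}U_t+\frac1{144}\sum_{s<t}\beta_s\sum_j100^{-j}\gamma_j^2Z_{js}^{1/4},$$
stopped at $\tau$, is a nonnegative supermartingale. Its supremum $\Xi$ satisfies $\Pr(\Xi>a)\le2|v_0|^{1/2}/a$. For $t<\tau$ we have $Z_{jt}^{1/4}\le100^j\Xi$. Hence
$$\sum_{t<\tau}\beta_tZ_{jt}\le(100^j\Xi)^3\sum_{t<\tau}\beta_tZ_{jt}^{1/4}\le144\cdot100^{4j}\gamma_j^{-2}\,\Xi^4.\tag{B10}$$

Write $d_t=\sum_id_{it}$, where $d_{it}$ is $\beta_t$ times the squared length of the part of $x_t$ in eigenspaces of $\Sigma_{t+1}$ with eigenvalue in $I_i$. There are two bounds on $d_{it}$:
$$d_{it}\le\gamma_i\beta_t\,x_t'\Sigma_{t+1}^{-1}x_t=\frac{\gamma_iq_t}{1-q_t}\le2\gamma_i\log\frac{\Delta_{t+1}}{\Delta_t},$$
$$d_{it}\le2\beta_t|x_t|_{f_{i+1}+}^2\le\frac{4\beta_tZ_{i+1,t}}{\Delta_{t+1}}.$$
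Let $k_i=4\gamma_i^{-1}\sum_{t<\tau}\beta_tZ_{i+1,t}$. Use the first bound when $\Delta_{t+1}\le1+k_i$ and the second otherwise. Then
$$\sum_{t<\tau}d_{it}\le2\gamma_i\log(1+k_i)+\frac{\gamma_ik_i}{1+k_i}\le3\gamma_i\log(1+k_i).$$

By (B10), $k_i\le K^{i+1}\Xi^4/\lambda^3$ for an absolute $K>1$. Choose $\alpha\in(0,1/8]$ with $K^\alpha<5/4$. Using $\log(1+k)\le k^\alpha/\alpha$ and summing over $i$ gives
$$\sum_{t<\tau}d_t\le C\lambda(\Xi^4/\lambda^3)^\alpha.$$
The tail bound on $\Xi$ gives $E\,\Xi^{4\alpha}\le C|v_0|^{2\alpha}$, which proves the first claim.

Finally, (B1) gives $\tfrac38|v_t|^{304}\le N_{0t}\le\Xi^4/\Delta_t$ for $t<\tau$. The second claim follows from (B9) and $|r_t|\le|v_t|^{912}$. ∎

### B.3. Two Further One-Period Bounds

Put $\Psi=|\Sigma m|^2/(m'\Sigma m)\le\lambda$. This is the variance that would be resolved by revealing $m'\theta$.

**Lemma 4.** *At a regular belief, $E\,\Psi^+\le\Psi-(1-C\eta)d+C\beta\lambda^3$.*

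*Proof.* By (B3) with $f=1$, $|\hat v|^2=(1-2q+O(\eta q))|v|^2$. By (B2),
$$m'\Sigma^+m=[v]^2-\beta(x'm)^2=\big(1-q+O(\eta q)\big)[v]^2,\qquad q\Psi=(1+O(\eta))d.$$
So $|\hat v|^2/(m'\Sigma^+m)=\Psi-(1+O(\eta))d$.

Let $\psi(a)=a'\Sigma^+a/|a|^2$, and put $a=(\Sigma^+)^{1/2}m$ and $h=(\Sigma^+)^{1/2}x$. The ratio just computed is $\psi(a)$, while $\Psi^+=\psi(a+\sqrt\beta\,\xi h)$. Also $|h|\le\sqrt\lambda\,|x|\le2\sqrt\lambda\,|\hat v|\le2\lambda|a|$. For any $k\ne-a$,
$$|\psi(a+k)-\psi(a)-D\psi(a)k|\le C\lambda|k|^2/|a|^2.$$
This follows from Taylor's theorem when $|k|\le|a|/2$. Otherwise it follows from $0\le\psi\le\lambda$ and $\|D\psi(a)\|\le2\lambda/|a|$. Set $k=\sqrt\beta\,\xi h$ and take expectations. ∎

Let $\ell_1\le\dots\le\ell_n$ be the eigenvalues of $\Sigma^{-1}$. Let $\mu$ be the minimum of $|u'm|$ over unit eigenvectors for $\ell_1$, and let $u_1$ be a measurable choice of minimizer. Put
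$$\sigma=\frac{1-(u_1'w)^2/|w|^2}{\ell_n}\le\eta.$$

**Lemma 5.** *At a regular belief, $E\sqrt{\mu^+}\le\sqrt{(1-0.9\sigma)\mu}+2\sqrt{|r|}$.*

*Proof.* Extend $u_1$ to an orthonormal eigenbasis, with signs chosen so that all coordinates $w_k$ are nonnegative. The new precision matrix is $\Sigma^{-1}+ww'/|w|^2$. It has a unit eigenvector $u^+$ for its smallest eigenvalue $\ell^+$ whose coordinates satisfy
$$u_1^+\ge0,\qquad u_k^+\le0\ \ (k\ge2),\qquad\omega:=w'u^+\ge0,\qquad N:=-\sum_{k\ge2}u_k^+w_k\ge\sigma\omega.$$
To see this, first suppose the $\ell_k$ are distinct and all $w_k>0$. The standard formulas for a rank-one update (Golub 1973) give $\ell_1<\ell^+<\ell_2$ and
$$u_k^+=\frac{\omega w_k}{|w|^2(\ell^+-\ell_k)},$$
where the sign of $u^+$ is chosen so that $\omega>0$. The four inequalities follow. The general case follows by perturbing the $\ell_k$ and $w_k$ and taking a limit point.

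Put $P=u_1^+w_1\le w_1$. Since $\omega=P-N$, we have $P\sigma/(1+\sigma)\le N\le P$. By Proposition 1, $m_k=(w_k-r_k)/(1+\epsilon_k)$ with $|\epsilon_k|\le\eta$. So, for some $\vartheta=1+O(\eta)$,
$$|m'u^+|\le\frac{|P-\vartheta N|}{1+\epsilon_1}+2|r|\le\frac{(1-0.9\sigma)w_1}{1+\epsilon_1}+2|r|\le(1-0.9\sigma)\mu+4|r|=:Y.$$
The variable $(m^+-m)'u^+$ is centered normal, with standard deviation
$$\frac{\sqrt\beta\,\omega}{(1-q)\ell^+}\le2\sqrt\beta\,\lambda w_1=O(\eta)Y.$$

If $|a|\le1$ and $s\ge0$ is below a small absolute constant, then $E|a+s\xi|^{1/2}\le1$. This follows from (B6) when $|a|\ge1/2$, and from Jensen's inequality otherwise. Since $\mu^+\le|(m^+)'u^+|$, we get $E\sqrt{\mu^+}\le\sqrt Y$. ∎

## Appendix C. Proofs of Propositions 2–4

**Proof of Proposition 2.** Almost surely $\phi(|\theta|)\ne b$, and $m_t\to\theta$ on $\{\Sigma_\infty=0\}$.

First consider the event that $\Sigma_\infty=0$ and $\phi(|\theta|)<b$. An informed agent's payoff bounds the continuation value. So the value of choosing any $A\ne\{0\}$ at date $t$ is at most
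$$\phi(|m_t|)-b+\frac\delta{1-\delta}E_t\max\{\phi(|\theta|)-b,0\},$$
which converges to $\phi(|\theta|)-b<0$. The agent eventually stops attending, contradicting $\Sigma_\infty=0$. This event is therefore null.

On the event that $\Sigma_\infty=0$ and $\phi(|\theta|)>b$, beliefs are regular from some date onward, for some interval $J$ with rational endpoints and a fixed corresponding $\lambda$. There are countably many dates and intervals. It thus suffices to start from a regular belief and show that $\Sigma_\infty\ne0$ almost surely on $\{\tau=\infty\}$.

On that event $m_t\to m_\infty\ne0$. Let $P_\infty$ be the projection onto the line through $m_\infty$. For large $t$, Proposition 1 and (1) give
$$\|P_t-P_\infty\|=O(\eta),\qquad\|\Sigma_t^{-1}/t-P_\infty\|=O(\eta).$$
Since $n\ge2$, it follows that $\ell_{1t}/t=O(\eta)$, and hence that $u_{1t}'P_tu_{1t}=O(\eta)$. Also $\ell_{nt}\le\ell_{n0}+t$. So $\sigma_t\ge0.9/t$ for all large $t$.

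Put
$$\Pi_t=\prod_{s<t}\Big(1-0.9\min\Big\{\sigma_s,\frac{0.9}{s+1}\Big\}\Big)^{-1}.$$
On $\{\tau=\infty\}$, $\Pi_t$ is of exact order $t^{0.81}$. By Lemma 5, for $t<\tau$,
$$E_t\sqrt{\Pi_{t+1}\mu_{t+1}}\le\sqrt{\Pi_t\mu_t}+2\sqrt{\Pi_{t+1}|r_t|}.$$
The last term is summable on $\{\tau=\infty\}$ by Lemma 3. Robbins and Siegmund (1971) show that, if $X_t,Y_t\ge0$ are adapted and $E_tX_{t+1}\le X_t+Y_t$, then $X_t$ has a finite limit almost surely on $\{\sum_tY_t<\infty\}$. Applied to the stopped process, this gives $\sup_tt^{0.81}\mu_t<\infty$ on $\{\tau=\infty\}$.

Finally, by the variational characterization of the smallest eigenvalue,
$$\ell_{1,t+1}-\ell_{1t}\le u_{1t}'P_tu_{1t}\le\frac{(2\mu_t+|r_t|)^2}{|w_t|^2}.$$
The right side is summable. So $\ell_{1t}$ is bounded and $\Sigma_\infty\ne0$, which proves part 1.

For part 2, note that $\Sigma_tP_t\Sigma_{t+1}=\Sigma_t-\Sigma_{t+1}\to0$. So $\Sigma_\infty P_t\Sigma_\infty\to0$, and hence $P_tQ\to0$, where $Q$ projects onto the range of $\Sigma_\infty$. Thus $\limsup_t|P_t\theta|\le|(I-Q)\theta|$. Given the recalled history, $\theta\sim N(m_\infty,\Sigma_\infty)$ with $\Sigma_\infty\ne0$, so $Q\theta\ne0$ almost surely. ∎

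**Proof of Proposition 3.** Choose $a\in(0,\rho_0)$ so that $\phi>b$ on $J=[\rho_0-a,\rho_0+a]$. Apply Appendix B with a fixed absolute $\eta$ and with $\lambda=\|\Sigma_0\|$.

By Lemma 4 and (B2), there is an absolute $C_1$ such that $E\,\Psi^+\le\Psi-d/2$ at every regular belief with $|v|^2\ge C_1\lambda^3$. So expected learning before either $\tau$ or the first date with $|v_t|^2<C_1\lambda^3$ is at most $2\lambda$. From the latter date until $\tau$, Lemma 3 bounds it by $CC_1^\alpha\lambda$. This argument applies from any regular belief. Hence, for an absolute $C_2$,
$$E_t\sum_{t\le s<\tau}d_s\le C_2\lambda\quad\text{for all }t.\tag{C1}$$

It remains to bound the probability of leaving $J$. Put $D=\sum_{t<\tau}d_t$. By (C1),
$$ED^2\le2E\sum_{t<\tau}d_t\sum_{t\le s<\tau}d_s\le2C_2^2\lambda^2.$$
The martingale $X_t=m_{t\wedge\tau}-m_0$ satisfies $E_t|X_{t+1}|^4\le|X_t|^4+6|X_t|^2d_t+3d_t^2$ for $t<\tau$. Since $|X_t|^2$ is a submartingale,
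$$E|X_T|^4\le6E\big[|X_T|^2D\big]+3ED^2\le\tfrac12E|X_T|^4+21\,ED^2.$$
By Markov's inequality, letting $T\to\infty$,
$$\Pr(\tau<\infty)\le84C_2^2\lambda^2/a^4.\tag{C2}$$
Learning after $\tau$ is at most $\operatorname{tr}\Sigma_0\le M$. So $\mathcal L\le C_2\lambda+M\Pr(\tau<\infty)\le(C_2+1)\lambda$ when $c$ is small. ∎

**Proof of Proposition 4.** Keep $J$ as above, and let $\eta$ be small. Constants $C'$ and terms $o(\cdot)$, taken as $\lambda\to0$, may depend on $b,M,\rho_0,\kappa,\eta$. They do not depend on $n$, $\delta$ or other features of the prior.

Let $T=\lceil\lambda^{-7/4}\rceil$. Since $T\lambda^3=o(\lambda)$, Lemma 4 gives
$$E\sum_{t<T\wedge\tau}d_t\le\Psi_0+O(\eta)\lambda+o(\lambda).$$
By (B4) with $f=1$, for $t<\tau$,
$$E_t|v_{t+1}|^2=|\hat v_t|^2+\beta_t|\Sigma_{t+1}x_t|^2\le(1+C'\lambda^2)(1-q_t)^{3/2}|v_t|^2.$$
Hence $E\big[\Delta_T^{3/2}|v_T|^2;\,\tau>T\big]\le C'\lambda^2$. By (B9), $\Delta_T\ge\lambda^{-3/4}/\kappa$ on this event, so
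$$E\big[|v_T|^2;\,\tau>T\big]\le C'\lambda^{25/8}=o(\lambda^3).$$
Lemma 3, started at date $T$, and Jensen's inequality show that expected learning between $T$ and $\tau$ is $o(\lambda)$. By (C2), so is expected learning after $\tau$. Thus
$$\mathcal L\le\Psi_0+O(\eta)\lambda+o(\lambda).\tag{C3}$$
Since $\Psi_0\le\lambda$, the first claim follows by choosing $\eta$, and then $c$, small.

For the second claim, put
$$\bar m=E[\theta\mid m_0'\theta]=m_0+k\,m_0'(\theta-m_0),\qquad k=\frac{\Sigma_0m_0}{m_0'\Sigma_0m_0}.$$
Then $|k|\le\kappa/\rho_0$ and $E|\bar m-m_0|^2=\Psi_0$. Because $E[(m_\infty-m_0)(\theta-m_0)']=\Sigma_0-E\Sigma_\infty$,
$$E|m_\infty-\bar m|^2=\mathcal L-\Psi_0+2k'E[\Sigma_\infty m_0].\tag{C4}$$
On $\{\tau=\infty\}$, summability of $d_t$ forces $v_t\to0$. So $\Sigma_\infty m_\infty=0$ and $|\Sigma_\infty m_0|\le\lambda|m_\infty-m_0|$ there. Therefore
$$|E[\Sigma_\infty m_0]|\le\lambda\sqrt{\mathcal L}+\lambda\rho_0\Pr(\tau<\infty)=o(\lambda).$$
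Substituting this and (C3) into (C4) proves the second claim. ∎

## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Easley, D., and N. Kiefer (1988). "Controlling a Stochastic Process with Unknown Parameters." *Econometrica*, 56.

Gabaix, X. (2014). "A Sparsity-Based Model of Bounded Rationality." *Quarterly Journal of Economics*, 129.

Gagnon-Bartsch, T., M. Rabin, and J. Schwartzstein. "Channeled Attention and Stable Errors." Working paper.

Golub, G. (1973). "Some Modified Matrix Eigenvalue Problems." *SIAM Review*, 15.

Hanna, R., S. Mullainathan, and J. Schwartzstein (2014). "Learning Through Noticing." *Quarterly Journal of Economics*, 129.

Kaji, T., M. Kandori, and Y. Yamamoto (2026a). "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy." arXiv:2611.39026.

Kaji, T., M. Kandori, and Y. Yamamoto (2026b). "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning." arXiv:2611.39027.

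Keskin, N. B., and A. Zeevi (2018). "On Incomplete Learning and Certainty-Equivalence Control." *Operations Research*, 66.

Kiefer, N., and Y. Nyarko (1989). "Optimal Control of an Unknown Linear Process with Learning." *International Economic Review*, 30.

Lai, T. L., and H. Robbins (1982). "Iterated Least Squares in Multiperiod Control." *Advances in Applied Mathematics*, 3.

Liang, A., and X. Mu (2020). "Complementary Information and Learning Traps." *Quarterly Journal of Economics*, 135.

Loertscher, S., and A. McLennan (2012). "Some People Never Learn, Rationally." Working paper.

McLennan, A. (1984). "Price Dispersion and Incomplete Learning in the Long Run." *Journal of Economic Dynamics and Control*, 7.

Robbins, H., and D. Siegmund (1971). "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications." In *Optimizing Methods in Statistics*. Academic Press.

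Rothschild, M. (1974). "A Two-Armed Bandit Theory of Market Pricing." *Journal of Economic Theory*, 9.

Rusmevichientong, P., and J. Tsitsiklis (2010). "Linearly Parameterized Bandits." *Mathematics of Operations Research*, 35.

Schwartzstein, J. (2014). "Selective Attention and Learning." *Journal of the European Economic Association*, 12.

Sims, C. (2003). "Implications of Rational Inattention." *Journal of Monetary Economics*, 50.

Slivkins, A., Y. Xu, and S. Zuo (2025). "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure." arXiv:2503.04010.

Smith, L., and P. Sørensen (2000). "Pathological Outcomes of Observational Learning." *Econometrica*, 68.
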